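# Violation Cost Design and the Number of Budget States Needed for Flight Envelopes with Graded Duration Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Operating limits often state how long each severity of off-nominal operation may last. This is a continuum of trajectory constraints, whereas Hamilton–Jacobi reachability can afford only a few budget states. This paper shows how to design the budgets, and how many are needed, when the guarantee must hold for every plant. We consider $k$ limit parameters with continuous severity–duration curves. Let $L$ be the sum, over the curves, of the logarithm of the ratio of the longest to the shortest allowed duration. We construct $m$ Lipschitz violation costs whose envelope respects every limit. Up to an arbitrarily small severity margin, it contains the envelope for durations shortened by the factor $1+(k+L-1)/m$. We then prove converses for horizons exceeding the sum of the longest durations. For one limit parameter, no $m$ additive costs achieve a smaller factor. For any number of parameters, no augmentation by $m$ real states that respond continuously to the severity history, however nonlinear, lowers the factor by $1$ or more. The least number of such states that achieves a factor $\kappa>1$ is of order $1+k/\kappa+L/(\kappa-1)$. The proof uses equivariant topology to construct safe and unsafe histories that reach the same augmented state. It extends to any finite family of bounded continuous integral constraints on unrestricted horizons: the pointwise maximum of the normalized costs is an optimal scalar augmentation, and $m$ states improve on it by at most a factor $m$.

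**Index Terms**—Hamilton–Jacobi reachability, soft constraints, flight envelope, state augmentation, cumulative damage, fundamental limits.

## I. Introduction

An aircraft component can usually tolerate a mild exceedance for a long time and a severe one only briefly. A natural record of this tolerance is a *limit curve*, which assigns to each severity $r$ the total time $D(r)$ that may be spent at severity $r$ or above. The associated emergency landing envelope consists of the states from which a landing can be guaranteed without crossing the curve at any severity.

Soft-constrained Hamilton–Jacobi (HJ) reachability handles one cumulative constraint by appending a budget state to the dynamics. Mballo, Lee, and Tomlin [1] use this state to measure time outside the nominal region. Mballo, Ferguson, Jang, Lee, and Tomlin [2] let it accumulate a severity-dependent cost $\ell$ and tune a scalar parameter of $\ell$. They leave open how to derive $\ell$ systematically from the application. They also propose state-dependent budgets and trajectory-level safety requirements as further directions.

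A limit curve is such a requirement, but it imposes one constraint per severity. Each additional state multiplies the size of an HJ grid, so these constraints must be compressed into a few states. Two questions follow: *(i)* which $m$ violation costs enforce all the limits with the least conservatism, and *(ii)* how much can be gained from more elaborate augmented dynamics, such as budgets that interact, recover, or are learned from data?

We study both questions for designs that depend on the limit curves alone and come with a guarantee for every plant. Conservatism is measured by the factor by which the allowed durations are effectively shortened.

### A. Relevant Literature

Two areas bear on these questions: reachability with cumulative constraints, and the memory needed to monitor a signal.

Reach-avoid games are characterized by HJ variational inequalities [3], [4], and the interpretation of the zero level set is clarified in [5]. The formulations in [1], [2] use one budget, while budget-conditioned reachability uses one coordinate per constraint [6]. A continuum of constraints also appears in dominance-constrained Markov decision processes [7], where they are imposed in expectation. Our single-budget design is the classical damage fraction $\int ds/D$ of Palmgren and Miner [8]. Our upper bound combines it with the familiar logarithmic comparison between weak and strong $L^1$ bounds, and with geometric grouping of the kind used for relative-error quantile summaries [9].

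Trade-offs between precision and the number of registers are studied in runtime verification [10], [11], for counter machines and affine register machines. Deterministic streaming lower bounds, measured in bits, can be obtained by splicing input segments that an algorithm cannot distinguish [12]. We use the same splicing idea. Counting does not apply to real states, so we obtain the segments topologically, in the tradition of nonlinear widths [13] and necklace splitting [14]. Lemma 1 below adapts the barycenter argument of Dobbins [15], in the form given by Blagojević, Frick, and Ziegler [16]. The new step is to turn its output into a second-moment inequality valid for every continuous augmentation. To our knowledge, the resulting bounds on conservatism are new.

### B. Contributions of this paper

The first three results concern continuous limit curves and allow an arbitrarily small severity margin. The converses among them require a horizon longer than the sum of the longest allowed durations.

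- We give $m$ explicit Lipschitz costs with conservatism $1+(k+L-1)/m$ for every plant (Theorem 1).
- For one limit parameter, we prove that $1+L/m$ is the exact optimum over $m$ additive costs, including time-dependent ones (Theorem 2).
- We prove lower bounds for all $m$-state augmentations that depend continuously on the severity history (Theorem 3). They determine the optimal factor to within an additive $1$, and the necessary number of states to within absolute constants (Corollary 1).
- For any finite family of bounded continuous integral constraints on unrestricted horizons, we identify an optimal scalar augmentation and show that $m$ continuous states gain at most a factor $m$ over it (Theorem 4).

### C. Outline

Section II defines the graded envelope and the conservatism of an augmentation. Section III treats question *(i)*, and Section IV treats question *(ii)*. Section V evaluates the bounds for an airspeed limit, and Section VI concludes. Proofs are in the appendices.

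## II. Problem Formulation

### A. Landing as a Zero-Sum Game

We use the game of [2]. The plant is

$$\dot{\mathrm x}(s)=f(\mathrm x(s),\mathbf a(s),\mathbf b(s)),\qquad s\in[0,T],\quad \mathrm x(0)=x\in\mathbb R^n, \tag{1}$$

where $f$ is bounded, uniformly continuous, and uniformly Lipschitz in the state. The control $\mathbf a$ and the disturbance $\mathbf b$ are measurable and take values in nonempty compact sets. The disturbance uses a nonanticipative strategy $\delta\in\Delta$, so that $\mathbf b=\delta[\mathbf a]$. The resulting trajectory is denoted by $\phi_x^{\mathbf a,\delta}$.

### B. Hard Constraints and Graded Duration Limits

Let $\mathbb C_1$ be a compact admissible region and $\mathbb T$ a compact target. A Lipschitz map $\sigma:\mathbb R^n\to\mathbb R_+^k$ gives the severities of $k$ limit parameters. The nominal region is $\mathbb C_2=\{x\in\mathbb C_1:\sigma(x)=0\}$. We call the plant together with $(\mathbb C_1,\mathbb T,\sigma)$ a *landing problem*.

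**Assumption 1.** For $i=1,\dots,k$, the limit curve $D_i:[r_i,\infty)\to(0,\infty)$ is continuous and nonincreasing, with $r_i>0$. It is constant on $[\bar r_i,\infty)$ for some $\bar r_i\ge r_i$.

Severities below $r_i$ are unrestricted. Define

$$D_i^+=D_i(r_i),\quad D_i^-=D_i(\bar r_i),\quad L_i=\ln\frac{D_i^+}{D_i^-},\quad L=\sum_iL_i,\quad D_\Sigma=\sum_iD_i^+ .$$

The case $L=0$ describes $k$ ordinary time budgets.

A *history* is a Lipschitz function $\xi:[0,\tau]\to\mathbb R_+^k$ with $\tau\le T$ and $\xi(\tau)=0$. Its *utilization* is

$$\rho(\xi)=\max_i\ \sup_{r\ge r_i}\frac{\mu\{s:\xi_i(s)\ge r\}}{D_i(r)}, \tag{2}$$

where $\mu$ is Lebesgue measure. All duration limits hold exactly when $\rho(\xi)\le1$.

A continuous cost cannot switch on abruptly at $r_i$, so we allow a margin $\eta\in(0,\min_i r_i)$. We write $\rho_\eta(\xi)=\rho(\xi+\eta\mathbf 1)$, with $\rho$ given by the same formula. All margins below lie in this range.

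### C. Graded Reach-Avoid Set

**Definition 1.** For a set $\mathcal H$ of histories, $\mathcal{RA}[\mathcal H]$ consists of the states $x$ with the following property. For every $\delta\in\Delta$ there are $\mathbf a$ and $\tau\in[0,T]$ such that $\phi=\phi_x^{\mathbf a,\delta}$ satisfies

$$\phi(\tau)\in\mathbb T\cap\mathbb C_2,\qquad \phi([0,\tau])\subseteq\mathbb C_1,\qquad \sigma\circ\phi|_{[0,\tau]}\in\mathcal H .$$

Set $\mathcal G_Q=\mathcal{RA}[\{\rho\le Q\}]$ and $\mathcal G_Q^\eta=\mathcal{RA}[\{\rho_\eta\le Q\}]$.

Thus $\mathcal G_1$ is the envelope prescribed by the limit curves. The set $\mathcal G^\eta_{1/\kappa}$ is the envelope after dividing all durations by $\kappa$ and imposing the margin.

### D. State Augmentations and Their Conservatism

**Definition 2.** An *$m$-state monitor*, $m\ge1$, consists of an initial state $z_0\in\mathbb R^m$, acceptance sets $\mathbb Z_\tau\subseteq\mathbb R^m$, and transition maps $\Phi_{t,t'}(z,\xi)\in\mathbb R^m$. The maps act on Lipschitz segments $\xi:[t,t']\to\mathbb R^k_+$ and satisfy:

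1. $\Phi_{t,t''}(z,\xi)=\Phi_{t',t''}\big(\Phi_{t,t'}(z,\xi|_{[t,t']}),\xi|_{[t',t'']}\big)$ for $t\le t'\le t''$.
2. For fixed $t,t',z$, the map $\xi\mapsto\Phi_{t,t'}(z,\xi)$ is continuous in the norm $\|\xi\|_\infty+\|\dot\xi\|_{L^1}$.

The monitor accepts a history on $[0,\tau]$ if $\Phi_{0,\tau}(z_0,\xi)\in\mathbb Z_\tau$. Its envelope $\mathcal{RA}_{\mathcal M}$ is the reach-avoid set for the accepted histories.

This class contains every system $\dot z=G(s,z,\xi,\dot\xi)$ with $G$ bounded, continuous, and uniformly Lipschitz in $z$. The acceptance sets are arbitrary, and the monitor has free access to time.

A monitor is *additive* if it accepts precisely when

$$J_j(\xi)=\int_0^\tau\ell_j(s,\xi(s))\,ds\le Q_j,\qquad j=1,\dots,m,$$

where $Q_j>0$ and each $\ell_j$ is continuous and nonnegative, with $\ell_j(s,0)=0$.

**Definition 3.** Fix the limit curves and $T$. A factor $\kappa\ge1$ is *achievable with $m$ states* if, for every margin $\eta$, some $m$-state monitor satisfies

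$$\mathcal G^\eta_{1/\kappa}\subseteq\mathcal{RA}_{\mathcal M}\subseteq\mathcal G_1\qquad\text{in every landing problem.} \tag{3}$$

Let $\kappa_m(T)$ be the infimum of these factors. Let $m^\star(\kappa)$ be the least number of states with which $\kappa$ is achievable.

The following proposition converts (3) into a condition on histories.

**Proposition 1.** *A monitor satisfies (3) if and only if it accepts every history with $\rho_\eta\le1/\kappa$ and rejects every history with $\rho>1$.*

*Proof.* See Appendix A.

## III. Synthesis of the Violation Cost Functions

### A. Construction

Place translated copies of the intervals $[\ln D_i^-,\ln D_i^+]$ consecutively on a line, separated by gaps of length $1$. They span a segment of length $k+L-1$. Divide this segment into $m$ closed windows of equal length.

If window $j$ meets interval $i$, write the intersection, in the original coordinates, as $[\ln u_{ij}^-,\ln u_{ij}^+]$. Define

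$$g_{ij}(r)=\begin{cases}1/\max\{D_i(r),u_{ij}^-\}, & r\ge r_i\text{ and }D_i(r)\le u_{ij}^+,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

If they do not meet, let $g_{ij}=0$. The violation costs are

$$\ell_j(v)=\sum_{i=1}^k\frac1\eta\int_0^\eta g_{ij}(v_i+t)\,dt,\qquad v\in\mathbb R_+^k. \tag{5}$$

Each budget is responsible for one band of allowed durations. Within its band it charges at rate $1/D_i$. It ignores milder severities and caps the charge for more severe ones.

**Theorem 1.** *Under Assumption 1, let $\kappa=1+(k+L-1)/m$. The costs (5) are bounded, Lipschitz, and zero at the origin. Every history satisfies*

$$\rho(\xi)\le\max_jJ_j(\xi)\le\kappa\,\rho_\eta(\xi). \tag{6}$$

*Consequently, in every landing problem and for every $Q>0$, the envelope $\mathcal{RA}_Q$ with all budgets equal to $Q$ satisfies*

$$\mathcal G^\eta_{Q/\kappa}\subseteq\mathcal{RA}_Q\subseteq\mathcal G_Q .$$

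*If $L=0$, then $\kappa$ may be replaced by $\lceil k/m\rceil$.*

*Proof.* See Appendix B.

The guarantee holds trajectory by trajectory. Any controller that stays within the $m$ unit budgets obeys every duration limit.

### B. Soft-Constrained Value Function

Append the remaining budgets to (1) through $\dot z_j=-\ell_j(\sigma(\mathrm x))$. Let $d_{\mathbb S}$ denote the signed distance to a set $\mathbb S$, and define

$$V(t,x,z)=\sup_\delta\inf_{\mathbf a}\min_{\tau\in[t,T]}\max\Big\{d_{\mathbb T}(\mathrm x(\tau)),\ d_{\mathbb C_2}(\mathrm x(\tau)),\ \max_{s\in[t,\tau]}d_{\mathbb C_1}(\mathrm x(s)),\ \max_j\big(-z_j(\tau)\big)\Big\}.$$

This is a standard reach-avoid value function [3], [4] for Lipschitz dynamics in dimension $n+m$. Directly from the definitions,

$$\{x:V(0,x,Q\mathbf 1)<0\}\subseteq\mathcal{RA}_Q\subseteq\{x:V(0,x,Q\mathbf 1)\le0\}.$$

We make no claim about states on the zero level set; see [5]. One value function covers all uniform rescalings $Q$ of the limit curves.

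### C. Optimality Among Additive Costs

**Theorem 2.** *Under Assumption 1, let $k=1$ and $T>D_1^+$. The smallest factor achievable by additive monitors with $m$ budgets is exactly $1+L/m$.*

*Proof.* See Appendix C.

For $m=1$, the optimal cost is the Palmgren–Miner rate $1/D_1(r)$, smoothed over the margin. Theorem 2 shows that no change of functional form, time dependence, or overlap between budgets improves the guarantee of (5).

## IV. Limits of Arbitrary State Augmentation

### A. Lower Bounds for Graded Limits

A nonlinear monitor can use the past to decide what to record next. The main result shows that this freedom has little value.

**Theorem 3.** *Under Assumption 1, let $T>D_\Sigma$ and $\theta=D_\Sigma/T$. Every factor $\kappa$ achievable with $m$ states satisfies*

$$\kappa\ \ge\ \max\left\{\frac{k+L-\theta}{m},\ \ 1+\frac{L}{2(m+\theta)}\right\}. \tag{7}$$

*More precisely, suppose that $\kappa\ge1$ violates (7). Then there are a margin $\eta$ and a number $B<\infty$, depending only on the curves, $m$, $T$, and $\kappa$, with the following property. Every $m$-state monitor either rejects a $B$-Lipschitz history with $\rho_\eta\le1/\kappa$, or accepts a $B$-Lipschitz history with $\rho>1$. This history starts at $0$.*

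*Proof.* See Appendix D.

The proof divides the horizon into many rounds. In each round, a topological argument supplies several ways of distributing time among the severity levels, all leading to the same monitor state. Their average is a prescribed safe distribution, but on average each of them uses only about $m$ levels. Mixing the alternatives evenly produces a safe history. Favoring the alternatives that use a chosen level concentrates exposure there. The monitor must treat all these histories alike, and a second-moment estimate measures how much exposure it misses.

Combining Theorems 1 and 3 gives the relation between dimension and conservatism.

**Corollary 1.** *Under Assumption 1, let $T>D_\Sigma$.*

1. *For every $m$, $\ \ 0\le 1+\dfrac{k+L-1}{m}-\kappa_m(T)<1$.*
2. *As $T\to\infty$, $\kappa_1(T)\to k+L$. If $L=0$ and $m$ divides $k$, then $\kappa_m(T)\to k/m$.*
3. *For $\kappa>1$, put $\Gamma=k/\kappa+L/(\kappa-1)$. Then*
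$$\Gamma/3-1\le m^\star(\kappa)\le2\Gamma+1 .$$
4. *For $k=1$ and $\kappa>1$,*
$$\frac{L}{2(\kappa-1)}-1\le m^\star(\kappa)\le\max\Big\{1,\Big\lceil\frac{L}{\kappa-1}\Big\rceil\Big\}.$$

*Proof.* See Appendix E.

In particular, enforcing one limit curve with factor $1+\varepsilon$ takes on the order of $1+L/\varepsilon$ states. Up to an additive constant, nonlinear dynamics can save at most half of the states used by (5).

**Remark 1.** The histories in Theorem 3 are trajectories of the single plant $\dot x=a$, $\|a\|\le B$, whose state is the severity. Hence even a monitor built for this plant, reading its state and input, misclassifies one of its trajectories. The number $B$ can be large. The theorem does not exclude better certificates for a particular aircraft whose dynamics rule out these histories.

### B. General Cumulative Constraints

The first bound in (7) does not depend on the nested structure of a limit curve. Let $\psi_1,\dots,\psi_M:\mathbb R_+^k\to[0,\infty)$ be bounded and continuous, zero at the origin, and not all identically zero. They may represent damage rates of $M$ components, each normalized by its remaining life. Define

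$$\rho^\psi(\xi)=\max_l\int\psi_l(\xi)\,ds,\qquad \ell^\star=\max_l\psi_l,\qquad \Lambda=\sup\Big\{\int\ell^\star(\xi)\,ds:\rho^\psi(\xi)\le1\Big\}.$$

The supremum is over histories of all durations, and $1\le\Lambda\le M$.

**Theorem 4.** *The additive monitor with cost $\ell^\star$ and budget $1$ accepts every history with $\rho^\psi\le1/\Lambda$ and rejects every history with $\rho^\psi>1$. Conversely, suppose that for every horizon $T$ some $m$-state monitor accepts every history with $\rho^\psi\le1/\kappa$ and rejects every history with $\rho^\psi>1$. Then $\kappa\ge\Lambda/m$.*

*Proof.* See Appendix E.

Thus, when the horizon is unrestricted, the pointwise maximum is an optimal way to merge such constraints into one continuous state.

## V. Application: Airspeed Limits in a Fixed-Wing Landing

In the example of [2], nominal airspeeds lie in $[66,79]$ m/s and admissible airspeeds in $[61,84]$ m/s. Let $\sigma$ be the distance of the airspeed from the nominal interval. For illustration, take

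$$D(r)=2^{4-r}\ \text{seconds},\qquad1\le r\le5,$$

and $T>8$ s. This allows $8$ s at an exceedance of $1$ m/s and $0.5$ s at $5$ m/s, so $L=\ln16$. The curve is not certification data, and the factors below are guarantees over all plants.

| States $m$ | Optimal additive factor | Lower bound for all monitors as $T\to\infty$ |
|---|---|---|
| 1 | 3.773 | 3.773 |
| 2 | 2.386 | 1.886 |
| 3 | 1.924 | 1.462 |
| 4 | 1.693 | 1.347 |

For $m=2$, the unsmoothed costs on $[0,5]$ are $2^{r-4}\mathbf 1_{\{r\ge3\}}$ and $\min\{2^{r-4},1/2\}\mathbf 1_{\{r\ge1\}}$.

By comparison, the indicator cost of [1] needs a budget of at most $0.5$ s to enforce the most severe limit. Its factor is therefore at least $16$.

The exponential costs of [2] are concave in $r$ and vanish at $0$. With the budget normalized to $1$, statement (a) in Appendix C forces such a cost to satisfy $\ell(5)\ge2$, and hence $\ell(r)\ge0.4r$ on $[0,5]$. Apply statement (b) there to increasingly fine staircases. As the margin vanishes, this gives

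$$\kappa\ge0.4\Big(8+\int_1^5D(r)\,dr\Big)>7.5$$

for every choice of tuning parameter and budget. Deriving the cost from this limit curve roughly halves that factor without adding a state.

## VI. Conclusion

For continuous limit curves, we derived violation costs directly from the specification and bounded their conservatism for every plant, up to an arbitrarily small severity margin. On horizons longer than $D_\Sigma$, they are optimal among additive costs for one limit parameter. For any number of parameters, their factor is within $1$ of that of the best continuous augmentation of the same dimension.

Several questions remain. The exact nonlinear optimum for general $m\ge2$ is not determined here. In particular, we do not know whether the factor $2$ in Corollary 1(4) can be removed. It would also be useful to quantify the benefit of a known bound on the rate of change of severity. Limits on individual excursions require a separate analysis, since they depend on the order of events.

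## Appendix A: Proof of Proposition 1

Sufficiency follows because $\mathcal{RA}[\mathcal H]$ is monotone in $\mathcal H$.

For necessity, fix a history $\xi$ on $[0,\tau]$. Consider the landing problem

$$\dot x=1,\quad\mathbb C_1=[0,\tau],\quad\mathbb T=\{\tau\},\quad\sigma(x)=\xi(\min\{\max\{x,0\},\tau\}).$$

From $x=0$, the only landing time is $\tau$ and the history is $\xi$. Thus $0\in\mathcal{RA}[\mathcal H]$ if and only if $\xi\in\mathcal H$. The two inclusions in (3) give the two required implications. ∎

## Appendix B: Proof of Theorem 1

Each $g_{ij}$ is bounded, nondecreasing, and zero below $r_i$. Hence $\ell_j$ is bounded and Lipschitz, $\ell_j(0)=0$, and

$$\sum_ig_{ij}(v_i)\le\ell_j(v)\le\sum_ig_{ij}(v_i+\eta).$$

*Lower inequality.* Fix $i$ and $r\ge r_i$. Some window $j$ has $D_i(r)\in[u_{ij}^-,u_{ij}^+]$. Then $g_{ij}\ge1/D_i(r)$ on $[r,\infty)$, so

$$J_j(\xi)\ge\mu\{\xi_i\ge r\}/D_i(r).$$

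Taking the supremum over $i$ and $r$ proves the first inequality in (6).

*Upper inequality.* Suppose that window $j$ meets interval $i$, and put $\zeta=\xi_i+\eta$. The function $g_{ij}$ is at most $1/u_{ij}^-$. For $0<\lambda<1/u_{ij}^-$, let $u=\min\{u_{ij}^+,1/\lambda\}$. Let $r^*$ be the least $r\ge r_i$ with $D_i(r)\le u$, which exists because $u\ge D_i^-$.

If $g_{ij}(\zeta(s))>\lambda$, then $\zeta(s)\ge r^*$. Therefore

$$\mu\{g_{ij}(\zeta)>\lambda\}\le\rho_\eta(\xi)D_i(r^*)\le\rho_\eta(\xi)\min\{u_{ij}^+,1/\lambda\}.$$

Integration over $\lambda$ gives

$$\int_0^\tau g_{ij}(\zeta)\,ds\le\rho_\eta(\xi)\Big(1+\ln\frac{u_{ij}^+}{u_{ij}^-}\Big). \tag{8}$$

A window that meets $q$ intervals also contains the $q-1$ unit gaps between them. The sum over $i$ of the parentheses in (8) is therefore at most $1$ plus the window length, which is $\kappa$. This proves (6), and the set inclusions follow from Definition 1.

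If $L=0$, that sum is an integer, so it is at most $1+\lfloor(k-1)/m\rfloor=\lceil k/m\rceil$. ∎

## Appendix C: Proof of Theorem 2

We first describe test histories, for general $k$, that are also used in Appendices D and E. For a vector $y$, $|y|$ denotes the $\ell_1$ norm.

**Sweeps.** Fix levels $v_1,\dots,v_q\in\mathbb R^k_+$, a number $H\in(0,T)$, and an integer $N\ge1$. For $y\in\mathbb R_+^q$ with $|y|\le H$, the *block* of $y$ is the following signal of duration $T/N$.

It starts at $0$, visits $v_1,\dots,v_q$ in order, and returns to $0$. Each of these $q+1$ moves is linear and takes time $(T-H)/(N(q+1))$. The signal holds level $v_\alpha$ for time $y_\alpha/N$. It ends by holding $0$ for time $(H-|y|)/N$.

The block depends continuously on $y$ in the norm of Definition 2, because changing $y$ only translates finitely many ramps of fixed shape.

A *sweep* is a concatenation of $N$ blocks. Its *dwell vector* is the average of their $N$ vectors, and it spends total time $T-H$ on ramps. All sweeps with the given levels, $H$, and $N$ share a Lipschitz constant.

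Define $\rho(y)$ and $\rho_\eta(y)$ by applying (2) to a signal that spends time $y_\alpha$ at $v_\alpha$. Let $D_{\min}=\min_iD_i^-$. If the dwell vector of a sweep $\xi$ is within $\varepsilon$ of $y$, and $T-H\le\varepsilon$, then

$$|\rho(\xi)-\rho(y)|\le C\varepsilon,\qquad|\rho_\eta(\xi)-\rho_\eta(y)|\le C\varepsilon,\qquad C=2/D_{\min}. \tag{9}$$

Time spent at $0$ contributes to neither quantity, since $\eta<\min_ir_i$.

**Staircases.** For parameter $i$, take increasing durations $u_\alpha\in[D_i^-,D_i^+]$. For each, choose a severity $\varrho_\alpha\in[r_i,\bar r_i]$ with $D_i(\varrho_\alpha)=u_\alpha$. Let $v_\alpha$ have $i$th coordinate $\varrho_\alpha$ and all other coordinates zero. Let $\hat y_\alpha$ be the increment of $u_\alpha$ over its predecessor; for the first level, let $\hat y_\alpha=u_\alpha$.

A *staircase* $\hat y$ consists of at most one such chain per parameter. It satisfies

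$$\rho_\eta(\hat y)\le\gamma(\eta):=\max_i\sup_{r\ge r_i}\frac{D_i(r)}{D_i(r+\eta)},\qquad\lim_{\eta\to0}\gamma(\eta)=1. \tag{10}$$

To see this, fix $i$ and $r\ge r_i$. The levels counted at threshold $r$ form an initial segment of chain $i$. If the segment ends at $\alpha$, then $\varrho_\alpha+\eta\ge r$, and its total time is

$$u_\alpha=D_i(\varrho_\alpha)\le\gamma(\eta)D_i(\varrho_\alpha+\eta)\le\gamma(\eta)D_i(r).$$

The limit in (10) follows from uniform continuity and $D_i\ge D_i^->0$.

**Proof of the theorem.** Theorem 1 shows that $1+L/m$ is achievable. Conversely, let an additive monitor satisfy (3), with its budgets normalized to $1$. Put

$$\bar\ell_j(r)=\frac1T\int_0^T\ell_j(s,r)\,ds.$$

Fix levels and $y$ with $|y|<T$, and consider the sweep made of $N$ copies of the block of $y$. As $N\to\infty$, its holds contribute $\sum_\alpha y_\alpha\bar\ell_j(v_\alpha)+o(1)$ to $J_j$, by convergence of Riemann sums. Its ramps contribute $O(T-H)$, uniformly in $N$. Letting $H\uparrow T$, Proposition 1 and (9) give:

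(a) If $\rho(y)>1$, then $\max_j\sum_\alpha y_\alpha\bar\ell_j(v_\alpha)\ge1$.

(b) If $\rho_\eta(y)<1/\kappa$, then $\max_j\sum_\alpha y_\alpha\bar\ell_j(v_\alpha)\le1$.

Apply (a) to a single level $r\in[r_1,\bar r_1]$, with dwell time decreasing to $D_1(r)$. This yields $\max_j\bar\ell_j(r)D_1(r)\ge1$. The compact sets

$$A_j=\{\ln D_1(r):r\in[r_1,\bar r_1],\ \bar\ell_j(r)D_1(r)\ge1\}$$

therefore cover an interval of length $L$. Choose a nonempty $A_j$ with $\mu(A_j)\ge L/m$.

For $h>0$, let $s_1=\min A_j$, and let $s_{\alpha+1}=\min(A_j\cap[s_\alpha+h,\infty))$ as long as this set is nonempty. The resulting $q$ intervals $[s_\alpha,s_\alpha+h)$ cover $A_j$, so $q\ge L/(mh)$.

Form a staircase with $u_\alpha=e^{s_\alpha}$, choosing its levels so that $\bar\ell_j(v_\alpha)\ge1/u_\alpha$. Then

$$\sum_\alpha\hat y_\alpha\bar\ell_j(v_\alpha)\ge1+\Big(\frac L{mh}-1\Big)(1-e^{-h}).$$

By (10), statement (b) applies to $c\hat y$ whenever $0<c<1/(\kappa\gamma(\eta))$. Letting $c$ increase to this value and $h\to0$ gives $\kappa\gamma(\eta)\ge1+L/m$. Finally, let $\eta\to0$. ∎

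## Appendix D: Proof of Theorem 3

We use Dold's theorem [17, Thm. 6.2.6] in the following form. For a nontrivial finite group, there is no continuous equivariant map from a $(d-1)$-connected space to a complex of dimension at most $d-1$ on which the group acts freely.

**Lemma 1.** *Let $P=\{e\in\mathbb R_+^q:|e|\le R\}$ with $R>0$. Let $y\in P$, let $F:P\to\mathbb R^m$ be continuous, and let $p$ be prime. There are $e^1,\dots,e^p\in P$ such that*

$$\frac1p\sum_{l}e^l=y,\qquad F(e^1)=\dots=F(e^p),\qquad\frac1p\sum_l\#\operatorname{supp}e^l\le m+\frac qp+\frac{|y|}R .$$

*Proof.* Consider the nonempty polytope

$$K=\Big\{(e^1,\dots,e^p)\in P^p:\sum_le^l=py\Big\},$$

and put $d=m(p-1)$. Since $K$ is contractible, its $d$-skeleton $K^{(d)}$ is $(d-1)$-connected. The cyclic group of order $p$ acts on $K^{(d)}$ by shifting the factors.

The equivariant map

$$(e^l)_l\longmapsto\Big(F(e^l)-\frac1p\sum_{l'}F(e^{l'})\Big)_l$$

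takes values in the $d$-dimensional space of $p$-tuples in $\mathbb R^m$ with sum zero. Because $p$ is prime, the action on the unit sphere of this space is free. If the map had no zero on $K^{(d)}$, normalizing it would contradict Dold's theorem. Thus some $(e^l)_l\in K^{(d)}$ has equal $F$-values.

Let $S$ be the total number of its positive coordinates. Let $t$ be the number of indices $l$ with $|e^l|=R$, so that $t\le p|y|/R$. Consider perturbations supported on the $S$ positive coordinates that preserve $\sum_le^l$ and these $t$ equalities. They form a linear space of dimension at least $S-q-t$. Small perturbations of either sign remain in $K$, and hence in the minimal face containing the point. Therefore $S-q-t\le d$, which proves the claim. ∎

The next lemma turns these points into histories that a monitor cannot distinguish. Probability is used only for averaging.

**Lemma 2.** *Fix levels $v_1,\dots,v_q$, a number $\varepsilon>0$, and vectors $y,w\in\mathbb R_+^q$ with $y\ne0$ and $|y|+|w|<T$. There are $H\in[T-\varepsilon,T)$ and $N$, depending only on these data, for which the following holds. For every $m$-state monitor there is a finitely valued random vector $Y\ge0$ with*

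$$\mathbb EY=y,\qquad\mathbb E\,\#\operatorname{supp}Y\le m+\frac{|y|+|w|}T+\varepsilon. \tag{11}$$

*There are also sweeps $\xi^0$ and $\xi^\alpha$, $\alpha\in\operatorname{supp}y$, that all end in the same monitor state. Their dwell vectors are within $\varepsilon$ of*

$$w+y\qquad\text{and}\qquad w+\mathbb E[Y_\alpha Y]/y_\alpha,$$

*respectively.*

*Proof.* Since $|y|+|w|<T$, we have $|y|/(T-|w|)\le(|y|+|w|)/T$. Choose $H\in(|y|+|w|,T)$ with $T-H\le\varepsilon$ such that $R=H-|w|$ satisfies

$$\frac{|y|}R\le\frac{|y|+|w|}T+\frac\varepsilon2 .$$

Choose a prime $p\ge2q/\varepsilon$ and an integer $N\ge qT^2/\varepsilon^2$.

We construct states $z_1,\dots,z_N$ inductively from the initial state $z_0$. In round $t$, let $F_t(e)$ be the state reached from $z_{t-1}$ after reading the block of $w+e$ on $[(t-1)T/N,\,tT/N]$. This map is continuous on $P$. Lemma 1 gives points $e^{t,1},\dots,e^{t,p}$ with mean $y$ and a common value of $F_t$. Call this value $z_t$.

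By the composition rule, *every* selection $l_1,\dots,l_N$ produces a sweep that ends in $z_N$. Its dwell vector is $w+N^{-1}\sum_te^{t,l_t}$.

Let $Y=e^{t,l}$ with $(t,l)$ uniformly distributed. Then (11) follows from Lemma 1.

Now select the $l_t$ independently. If they are uniform, the expected dwell vector is $w+y$. If instead $l_t=l$ has probability $e^{t,l}_\alpha/(py_\alpha)$, the expected dwell vector is $w+\mathbb E[Y_\alpha Y]/y_\alpha$. These probabilities sum to one because each round has mean $y$.

In either case, independence and $|e^{t,l}|\le T$ bound the expected squared Euclidean deviation from the mean by $T^2/N$. Some selection therefore has $\ell_1$ deviation at most $T\sqrt{q/N}\le\varepsilon$. ∎

**Proof of the theorem.** Fix $\kappa\ge1$, an integer $\nu\ge1$, and $c\in(0,1/\kappa)$. Form a staircase $\hat y$ with durations

$$u_{(i,l)}=D_i^-e^{lL_i/\nu},\qquad l=0,\dots,\nu .$$

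When $L_i=0$, use only $l=0$. For indices $\alpha=(i,l)$ and $\beta=(i',l')$, write $\beta\preceq\alpha$ if $i'=i$ and $l'\le l$. We have $|\hat y|=D_\Sigma$, and

$$\sum_{\alpha:\,l=0}\frac{\hat y_\alpha}{u_\alpha}=k,\qquad\sum_{\alpha:\,l\ge1}\frac{\hat y_\alpha}{u_\alpha}=L^{(\nu)},\qquad\sum_{\alpha:\,l\ge1}\Big(\frac{\hat y_\alpha}{u_\alpha}\Big)^2\le\frac{L^2}\nu, \tag{12}$$

where $L^{(\nu)}=\sum_i\nu(1-e^{-L_i/\nu})\to L$ as $\nu\to\infty$.

Choose $\eta$, and then $\varepsilon$, small enough that $c\gamma(\eta)+C\varepsilon\le1/\kappa$. Apply Lemma 2 to a decomposition $y+w=c\hat y$, specified below. Suppose that a monitor accepts all the resulting sweeps with $\rho_\eta\le1/\kappa$ and rejects all those with $\rho>1$.

By (9) and (10), it accepts $\xi^0$. It therefore accepts each $\xi^\alpha$, so $\rho(\xi^\alpha)\le1$. The duration limit at the severity of level $\alpha$, together with (9), gives

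$$\sum_{\beta\preceq\alpha}\Big(w_\beta+\frac{\mathbb E[Y_\alpha Y_\beta]}{y_\alpha}\Big)\le(1+C\varepsilon)u_\alpha,\qquad\alpha\in\operatorname{supp}y. \tag{13}$$

Put $Z_\alpha=Y_\alpha/u_\alpha$ and $S=\sum_\alpha\mathbb EZ_\alpha$. The Cauchy–Schwarz inequality, applied to the sum and the expectation together, and (11) yield

$$S^2\le(m+c\theta+\varepsilon)\sum_\alpha\mathbb EZ_\alpha^2. \tag{14}$$

*First bound.* Take $w=0$, so that $S=c(k+L^{(\nu)})$. Keeping only the term $\beta=\alpha$ in (13) gives $\mathbb EZ_\alpha^2\le(1+C\varepsilon)\mathbb EZ_\alpha$. Substitution in (14) yields

$$c(k+L^{(\nu)})\le(1+C\varepsilon)(m+c\theta+\varepsilon). \tag{15}$$

Letting $\varepsilon\to0$, $\nu\to\infty$, and $c\uparrow1/\kappa$ gives $\kappa m\ge k+L-\theta$.

*Second bound.* The bound is trivial if $L=0$, so assume $L>0$. Let $w$ be the part of $c\hat y$ with $l=0$, and let $y$ be the rest. Then $S=cL^{(\nu)}$. Also, $Y_\beta=0$ whenever $y_\beta=0$, since $Y\ge0$.

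Because $\sum_{\beta\preceq\alpha}(w_\beta+y_\beta)=cu_\alpha$, inequality (13) becomes

$$\sum_{\beta\preceq\alpha}\operatorname{Cov}(Y_\alpha,Y_\beta)\le(1-c+C\varepsilon)\,u_\alpha y_\alpha. \tag{16}$$

We bound the left side from below after summation. Let $a_1,\dots,a_\nu$ be real numbers with partial sums $s_l$ and $s_0=0$. For increasing positive $u_l$,

$$2\sum_l\frac{a_ls_l}{u_l^2}=\sum_l\frac{a_l^2}{u_l^2}+\sum_l\frac{s_l^2-s_{l-1}^2}{u_l^2}\ \ge\ \sum_l\frac{a_l^2}{u_l^2}. \tag{17}$$

The inequality follows from summation by parts, since $u_l^{-2}$ decreases.

Apply (17) to $Y-y$ along each chain and take expectations. Dividing (16) by $u_\alpha^2$ and summing then gives

$$\tfrac12\sum_\alpha\operatorname{Var}Z_\alpha\le(1-c+C\varepsilon)S .$$

Using (12) and (14), we obtain

$$\frac12\left(\frac{(cL^{(\nu)})^2}{m+\theta+\varepsilon}-\frac{L^2}\nu\right)\le(1-c+C\varepsilon)\,cL^{(\nu)}. \tag{18}$$

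The same limits as before give $\kappa-1\ge L/(2(m+\theta))$.

*Uniformity.* If $\kappa$ violates (7), then (15) or (18) fails for suitable $\nu$, $c$, $\eta$, and $\varepsilon$. These choices do not involve the monitor, and neither do the numbers $H$ and $N$ in Lemma 2. Every monitor therefore misclassifies a sweep from one fixed family. Let $B$ be the common Lipschitz constant of that family. Proposition 1 now shows that $\kappa$ is not achievable. ∎

## Appendix E: Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** The factor in Theorem 1 exceeds the first bound in (7) by $1-(1-\theta)/m<1$. This proves item 1. Item 2 follows by letting $\theta\to0$, using the last statement of Theorem 1 when $L=0$. Item 4 follows from Theorem 1 and the second bound in (7).

For item 3, inequality (7) gives $k/\kappa\le m+1$ and $L/(\kappa-1)\le2(m+1)$. Hence $\Gamma\le3(m+1)$ whenever $\kappa$ is achievable with $m$ states.

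If $\kappa\ge2$, Theorem 1 needs at most $1+(k+L)/(\kappa-1)\le1+2\Gamma$ states. If $\kappa<2$, apply Theorem 1 separately to each parameter, with $\max\{1,\lceil L_i/(\kappa-1)\rceil\}$ states. The total is at most $k+L/(\kappa-1)\le2\Gamma$. ∎

**Proof of Theorem 4.** Rescaling time multiplies all the integrals by the same number. Thus

$$\rho^\psi(\xi)\le\int\ell^\star(\xi)\,ds\le\Lambda\rho^\psi(\xi),$$

which proves the first statement.

For the converse, fix $0<\Lambda'<\Lambda$. Take a history with $\rho^\psi\le1$ and $\int\ell^\star(\xi)\,ds>\Lambda'$. Approximate its finitely many integrals by Riemann sums, rescale slightly, and discard levels at which $\ell^\star=0$. This gives levels $v_\alpha$ and positive times $\hat y_\alpha$ such that

$$\max_l\sum_\alpha\hat y_\alpha\psi_l(v_\alpha)\le1,\qquad\sum_\alpha\frac{\hat y_\alpha}{u_\alpha}>\Lambda',\qquad u_\alpha:=\frac1{\ell^\star(v_\alpha)} .$$

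Take $T>|\hat y|$ and $0<c<\min\{1,1/\kappa\}$. Apply Lemma 2 with $y=c\hat y$ and $w=0$. Estimate (9) holds for $\rho^\psi$ with $C=2\sup\ell^\star$. For small $\varepsilon$, the monitor therefore accepts $\xi^0$, and hence every $\xi^\alpha$.

Using a constraint $\psi_l$ that attains $\ell^\star(v_\alpha)$, we obtain $\mathbb EY_\alpha^2\le(1+C\varepsilon)u_\alpha y_\alpha$. The Cauchy–Schwarz argument leading to (15) now gives

$$c\Lambda'\le(1+C\varepsilon)\big(m+|\hat y|/T+\varepsilon\big).$$

Let $\varepsilon\to0$, $T\to\infty$, $c\uparrow\min\{1,1/\kappa\}$, and $\Lambda'\uparrow\Lambda$. A factor $\kappa<1$ is impossible, because some history has $1<\rho^\psi\le1/\kappa$ on a sufficiently long horizon. Hence $\kappa\ge\Lambda/m$. ∎
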